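\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ve}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\MVaR}{\mathrm{MVaR}}
\newcommand{\MES}{\mathrm{MES}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\title{Maximum Spectral Measures of Risk at High Confidence Levels:\\ Universality and Explicit Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

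\begin{document}
\maketitle

\begin{abstract}
We study the largest value of a tail risk measure of a nonlinear loss when the laws of $m$ risk factors are fixed and their dependence is arbitrary. Let the factors be Gaussian with values in separable Banach spaces, let the confidence level be $\Phi(\beta)$, and let the loss be $F(X/\beta)$, with $F$ continuous and of polynomial growth. Suppose that $F$ has a unique maximizer on the product of the Cameron--Martin unit balls, near which it is $C^1$ with nonzero Cameron--Martin gradient. We prove that, as $\beta\to\infty$, the problem becomes that of a weighted sum of $m$ exponential variables. This determines the worst-case Value-at-Risk, Expected Shortfall and spectral tail risk measures to order $\beta^{-2}$, up to one common shift. If every partial gradient is nonzero and the maximizer is $C^2$-nondegenerate, we compute the shift, in closed form for two factors. We deduce a version of Breitung's formula under dependence uncertainty, and an importance sampling scheme whose size stays bounded as the confidence level tends to one. The proofs rest on a nonasymptotic comparison theorem on Polish spaces, which also covers separately homogeneous losses of heavy-tailed radial factors.
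\end{abstract}

\section{Introduction}

A risk measure turns the distribution of a loss $L$ into an amount of capital. The measures used in regulation depend only on the far tail of that distribution. Value-at-Risk (VaR) is the quantile at a confidence level $\alpha$ close to one, and Expected Shortfall (ES) is the average of the quantiles above that level. Averaging the quantiles with an increasing weight gives the spectral risk measures of \citet{Acerbi}.

The loss is usually a function of several groups of factors, such as market factors and credit factors, that have been modelled separately. Motivated by counterparty credit risk, \citet{GHS} introduced the Maximum Spectral Measure (MSP) and the Maximum Expected Shortfall (MES). These are the largest values of the risk measure over all joint laws with the given marginals, for a nonlinear loss of factors in Polish spaces. They proved duality and stability theorems. The value itself was obtained from a simulated linear program, and they asked whether the structure of the problem, or importance sampling, could be used to do better.

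\subsection*{This Paper's Contribution}

We solve the problem asymptotically at high confidence levels, for a broad class of losses and any number of factors. Our main finding is that the nonlinear, multidimensional problem becomes additive and one-dimensional.

Theorem~\ref{thm:comp} is a nonasymptotic form of this statement. Write each factor as a standard exponential ``severity'' together with an independent ``direction'' in a Polish space. Suppose that, where the loss is large, its slope in the $i$th severity is close to a constant $\lambda_i$. Then the worst attainable tails of the loss are approximately those of
\[
b+\lambda_1E_1+\dots+\lambda_mE_m ,
\]
where the $E_i$ are standard exponential variables with arbitrary dependence. The directions, however they interact in the loss, affect only the number $b$.

Now let the factors be Gaussian, possibly path-valued, let $\alpha=\Phi(\beta)$, and let the loss be $F(X/\beta)$. This is the usual scaling of reliability theory. For homogeneous $F$ it amounts to fixing the model and letting $\alpha\to1$. Call the maximizers of $F$ on the product of the Cameron--Martin unit balls \emph{design points}, and let $F^*$ be the maximum. Suppose that $F$ is continuous, grows polynomially, and is $C^1$ near the design points. Suppose also that the norms $\lambda_i$ of its partial gradients are the same at all design points, with $\Lambda=\sum_i\lambda_i>0$. Theorem~\ref{thm:univ} shows that the reduction to exponentials is then asymptotically exact. In particular, writing MVaR for the worst-case VaR,
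\[
\MES_\alpha=b_\beta+\frac{\Lambda+o(1)}{\beta^2},\qquad
\MVaR_\alpha=b_\beta+\frac{\kappa(\lambda)+o(1)}{\beta^2},
\]
where $\kappa(\lambda)$ is a known constant from the theory of sums. For each $\beta$, a single coupling serves as the asymptotic worst case for all spectral tail risk measures. No monotonicity or supermodularity of the loss is needed.

Theorem~\ref{thm:loc} identifies $b_\beta$ when all $\lambda_i$ are positive and there are finitely many design points, which are $C^2$-nondegenerate and share no coordinate. Each design point $y$ contributes a constant $\cD(y)$, given by a log-determinant program that we solve explicitly for two factors. It follows that
\begin{equation}\label{eq:breitung}
\sup_\pi\ \pi\big(F(X/\beta)\ge F^*\big)\ \sim\ \Phi(-\beta)\;e^{\kappa(\lambda)/\Lambda}\sum_{y}e^{\cD(y)/\Lambda}.
\end{equation}
For $m=1$ this is the formula of \citet{Breitung}, which underlies the second-order reliability method. When there is one such design point, Theorem~\ref{thm:is} gives an importance-sampled linear program that recovers the MES to second order, with a number of scenarios that does not grow as $\alpha\to1$.

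\subsection*{Related Literature}

For sums of real risks, worst-case bounds are well understood; see \citet{Makarov}, \citet{Rusch}, \citet{EWW} and \citet{BLLW}. \citet{LiuWang} develop the notion of a tail risk measure, and reduce its worst case for a sum to the tails of the summands. Our results make this theory applicable to nonlinear losses of vectors and paths.

For nonlinear losses, the closest works are \citet{GHS}, whose dual problem for the MES is our starting point, and \citet{EMNP}. The latter identify the MSP with a multi-marginal transport problem and the MES with a partial transport problem. They solve these explicitly for scalar factors under conditions of supermodular type. \citet{CMN} analyze a particle method. Other special losses of scalar factors are solved by \citet{LSW} and \citet{WZ}. We are not aware of earlier sharp asymptotics for general nonlinear losses of multidimensional factors.

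When the joint law is known, our expansion corresponds to Laplace's method; see \citet{Breitung}, \citet{EllisRosen} and, for recent work with importance sampling, \citet{LRSS}. In our setting the Gaussian integral of that method is replaced by an entropy-transport problem of the kind studied by \citet{LMS}. Gaussian solutions of related problems appear in \citet{JMPC} and \citet{CourtadeLiu}.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:comp} proves the comparison theorem. Section~\ref{sec:univ} applies it to Gaussian and to heavy-tailed factors. Section~\ref{sec:loc} computes the shift. Section~\ref{sec:sim} treats simulation and gives examples, and Section~\ref{sec:concl} concludes.

\section{Tail Risk Measures and Problem Formulation}\label{sec:form}

\subsection{Notation}

The factor $X_i$ has law $\mu_i$ on a Polish space $\cX_i$, for $i=1,\dots,m$. The loss $L$ is a Borel function on $\cX=\prod_i\cX_i$. We write $\Theta_i$ for the $i$th marginal of a measure $\Theta$ on $\cX$, and $x_{-i}$ for the coordinates of $x$ other than $x_i$. The set of couplings of $\mu_1,\dots,\mu_m$ is $\Pi$. For $0<p<1$, let $\Pi_p$ be the set of probability measures $\Theta$ with $p\Theta_i\le\mu_i$ for all $i$. Every such $\Theta$ extends to a coupling
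\begin{equation}\label{eq:extend}
\pi=p\Theta+(1-p)^{1-m}\textstyle\bigotimes_i(\mu_i-p\Theta_i)\ \ge\ p\Theta .
\end{equation}
The standard normal density and distribution function are $\phi$ and $\Phi$, and $\KL$ denotes relative entropy. Constants $C$ may change from line to line.

\subsection{Maximum Tail Risk Measures}

Let $p=1-\alpha$. The tail of the loss under $\pi\in\Pi$ is described by the curve
\[
Q_\pi(u):=\VaR_{1-pu,\pi}(L)=\inf\{t:\pi(L>t)\le pu\},\qquad 0<u\le1 .
\]

\begin{definition}
A \emph{weight} is a probability measure $w$ on $(0,1]$ with $\int|\log u|^k\,dw<\infty$ for all $k$. The associated maximum tail risk measure is
\[
V_w:=\sup_{\pi\in\Pi}\int Q_\pi(u)\,dw(u).
\]
The weight is \emph{spectral} if it has a nonincreasing density.
\end{definition}

The point mass at $1$ gives $\MVaR_\alpha$, and Lebesgue measure gives $\MES_\alpha$. Spectral weights cover the MSP of every bounded spectrum supported on $[\alpha,1]$. By \eqref{eq:extend} and the dual representation of ES,
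\begin{equation}\label{eq:mes}
\MES_\alpha=\sup_{\Theta\in\Pi_p}\int L\,d\Theta .
\end{equation}

\subsection{The Additive Benchmark}

Let $\lambda_1,\dots,\lambda_m\ge0$, with $\Lambda:=\sum_i\lambda_i>0$. Let $\cE$ be the class of random vectors $E=(E_1,\dots,E_m)$ with standard exponential marginals. Define
\[
q_E(u):=\max\Big\{t:\bbP\Big(\sum_i\lambda_iE_i\ge t\Big)\ge u\Big\},\qquad
J_w(\lambda):=\sup_{E\in\cE}\int q_E\,dw,\qquad \kappa(\lambda):=\sup_{E\in\cE}q_E(1).
\]
Subadditivity of ES gives
\begin{equation}\label{eq:qbound}
0\le q_E(u)\le\Lambda\big(1+\log(1/u)\big)\le\Lambda/u .
\end{equation}
For spectral $w$, the supremum is attained by $E_1=\dots=E_m$, so $J_w(\lambda)=\Lambda\int\log(1/u)\,dw$. For ES this equals $\Lambda$. For $m=2$, the bound of \citet{Makarov} and \citet{Rusch} reads
\[
\kappa(\lambda)=\lambda_1\log(\Lambda/\lambda_1)+\lambda_2\log(\Lambda/\lambda_2).
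\]
For general $m$, the convolution bound is sharp for decreasing densities \citep{BLLW}. Thus $\kappa(\lambda)$ is the infimum of $\sum_{i=1}^m\lambda_it_0^{-1}\int_{t_i}^{t_i+t_0}\log(1/u)\,du$ over $t_0>0$ and $t_i\ge0$ with $t_0+\dots+t_m=1$. Our proofs do not use this last formula.

\subsection{Assumptions for the Comparison Theorem}

Fix $p\le1/3$, a number $0<\ve\le1/(10m)$, a level $\ell\in\bbR$, and closed sets $G_i\subseteq\cX_i$. Put $\delta=\ve^2$ and $G=\prod_iG_i$. Let $L_\ell$ equal $\max(L,\ell)$ on $G$ and $\ell$ elsewhere. For $x_i,x_i'\in G_i$, put
\[
d_i(x_i,x_i'):=\sup_{x_{-i}}|L_\ell(x_i,x_{-i})-L_\ell(x_i',x_{-i})|.
\]
\begin{enumerate}\itshape
\item[\textbf{A.1}] $\mu_i(G_i)\ge1-\delta p$ for all $i$, and $L$ is bounded and continuous on $G$.
\item[\textbf{A.2}] Some $\pi\in\Pi$ satisfies $\pi(L\ge\ell+4\Lambda)\ge3p$.
\item[\textbf{A.3}] If $\lambda_i>0$, then $x_i=(s_i,z_i)\in[0,\infty)\times\cZ_i$, with $\mu_i=e^{-s}ds\otimes\nu_i$ and $G_i=[0,\bar s_i]\times\cZ_i'$. At every $x\in G$ with $L(x)>\ell$, we have $s_i>0$, and $\partial L/\partial s_i$ exists and lies in $[(1-\delta)\lambda_i,(1+\delta)\lambda_i]$.
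\item[\textbf{A.4}] If $\lambda_i=0$, then $\int_{G_i}f\,d\mu_i\le\delta^2\Lambda p$ for every Borel $f:G_i\to[0,\infty)$ that is $1$-Lipschitz for $d_i$ and satisfies $\mu_i(f>0)\le2p$.
\end{enumerate}
Assumption A.1 discards scenarios much rarer than $p$, and A.2 places $\ell$ below the relevant losses. The substantive condition is A.3. Assumption A.4 accommodates factors to which the tail is insensitive, and is empty when all $\lambda_i$ are positive.

\section{Duality and Comparison with a Sum of Exponentials}\label{sec:comp}

\subsection{Preliminary Results}

The first lemma is the dual attainment result of \citet[Section~5.1]{GHS}, stated for $m$ factors.

\begin{lemma}\label{lem:dual}
Let $g:\cX\to\bbR$ be bounded and upper semicontinuous, and let $0<p'<1$. There are a maximizer $\Theta$ of $\int g\,d\Theta$ over $\Pi_{p'}$, a number $b\ge\inf g$, and bounded Borel functions $\varphi_i\ge0$, such that $\mu_i(\varphi_i>0)\le p'$ and
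\[
g(x)\le b+\sum_i\varphi_i(x_i)\quad\text{for all }x,\text{ with equality $\Theta$-a.e.}
\]
\end{lemma}

\begin{proof}
The set $\Pi_{p'}$ is weakly compact, so a maximizer exists. By \eqref{eq:mes}, the formula of \citet{RU} and the minimax theorem,
\[
p'\!\int g\,d\Theta=\min_{\inf g\le b\le\sup g}\Big(p'b+\max_{\pi\in\Pi}\int(g-b)_+\,d\pi\Big).
\]
Fix a minimizing $b$. For bounded Borel costs on Polish spaces, multi-marginal transport duality holds and the dual is attained \citep{Kellerer}. Hence there are integrable $\varphi_i$ with $\sum_i\varphi_i\ge(g-b)_+$ everywhere and
\[
p'\!\int g\,d\Theta=p'b+\sum_i\int\varphi_i\,d\mu_i .
\]
Since $\sum_i\inf\varphi_i\ge0$, adding constants with sum zero makes every $\varphi_i$ nonnegative. Truncation at $\sup(g-b)_+$ makes them bounded. Finally, $p'\int g\,d\Theta\le p'b+\sum_i\int\varphi_i\,d(p'\Theta_i)$ and $p'\Theta_i\le\mu_i$. The last display therefore forces equality $\Theta$-a.e., and forces $p'\Theta_i=\mu_i$ on $\{\varphi_i>0\}$.
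\end{proof}

Under our assumptions, each dual variable is nearly linear in the severity beyond a threshold that depends on the direction.

\begin{lemma}\label{lem:shape}
Assume A.1--A.4, and let $p'=(1+6m\ve)p$. The objects of Lemma~\ref{lem:dual} for $g=L_\ell$ can be chosen so that each $\varphi_i$ vanishes off $G_i$ and is $1$-Lipschitz for $d_i$ on $G_i$. Moreover, $b\ge\ell+2\Lambda$ and $\Theta(G)=1$. If $\lambda_i>0$, there is a Borel function $s_i^0:\cZ_i'\to[0,\bar s_i]$ such that $s_i\ge s_i^0(z_i)$ holds $\Theta$-a.e., and
\begin{gather}
(1-\delta)\lambda_i\big(s-s_i^0(z)\big)_+\le\varphi_i(s,z)\le(1+\delta)\lambda_i\big(s-s_i^0(z)\big)_+\quad\text{on }G_i,\label{eq:shape}\\
\mu_i\big(z\in\cZ_i',\ s-s_i^0(z)>t\big)\le(p'+\delta p)e^{-t}\quad\text{for }t\ge0.\label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
For $i=1,\dots,m$ in turn, replace $\varphi_i$ by zero off $G_i$, and on $G_i$ by
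\[
\sup_{x_{-i}}\Big(L_\ell(x_i,x_{-i})-b-\sum_{j\ne i}\varphi_j(x_j)\Big)_+ .
\]
This function is lower semicontinuous on $G_i$, hence Borel, and it is $1$-Lipschitz for $d_i$. Since $b\ge\ell$, each replacement preserves feasibility. It can only decrease $\varphi_i$, so all conclusions of Lemma~\ref{lem:dual} persist.

Let $\lambda_i>0$. By A.3, on $G$ the function $s_i\mapsto L_\ell$ starts at $\ell$, is nondecreasing, and is $(1+\delta)\lambda_i$-Lipschitz. Once it exceeds $\ell$, it grows at rate at least $(1-\delta)\lambda_i$. A positive term in the supremum has $L_\ell>b\ge\ell$. So $\varphi_i(\cdot,z)$ has the same properties, with $0$ in place of $\ell$. Let $s_i^0(z)$ be its largest zero in $[0,\bar s_i]$. This gives \eqref{eq:shape}. The set $\{z\in\cZ_i',\ s>s_i^0(z)\}$ lies in $\{\varphi_i>0\}\cup G_i^c$, so its measure is at most $p'+\delta p$. Lack of memory of the exponential law gives \eqref{eq:tail}.

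We have $p'\le2p$. By \eqref{eq:shape}, \eqref{eq:tail} and A.4, $\sum_i\int\varphi_i\,d\mu_i\le2\Lambda p'$. By A.1 and A.2, some coupling gives mass at least $2p$ to $\{L_\ell\ge\ell+4\Lambda\}$. Therefore $\ell+4\Lambda\le\int L_\ell\,d\Theta\le b+2\Lambda$.

For $\Theta$-a.e.\ $x$ we now have $L_\ell(x)=b+\sum_j\varphi_j(x_j)>\ell$, so $x\in G$. If such an $x$ had $s_i<s_i^0(z_i)$, raising $s_i$ to $s_i^0(z_i)$ would increase $L_\ell$ and leave $\varphi_i$ equal to zero. This would violate feasibility.
\end{proof}

\subsection{The Comparison Theorem}

The dual solution bounds the loss by a sum of almost exponential terms. Conversely, we can keep the directions chosen by the primal solution and recouple the severities freely. In this way the solution of a single MES problem controls the whole tail.

\begin{theorem}[Comparison]\label{thm:comp}
Under A.1--A.4, there is $b\in\bbR$ with the following properties.
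\begin{enumerate}
\item[(i)] For every $\pi\in\Pi$ there is $E\in\cE$ such that $Q_\pi(u)\le b+q_E(u)+12m\ve\Lambda$ for all $u\in[\ve,1]$.
\item[(ii)] For every $E\in\cE$ there is $\pi\in\Pi$ such that $Q_\pi(u)\ge b+q_E(u)-3\ve\Lambda$ for all $u\in[\ve,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the objects of Lemma~\ref{lem:shape}. Call $i$ active if $\lambda_i>0$, and write $S=\sum_i\lambda_iE_i$.

(i) Call $x$ good if $x\in G$ and $\varphi_i(x_i)\le\delta\Lambda$ for every inactive $i$. By A.1, A.4 and Markov's inequality, the other points have $\pi$-measure at most $2m\delta p$. Enlarging the probability space to break ties, let $A$ be an event of probability $(1-2m\ve)p$ consisting of the good points with the largest losses. For active $i$, \eqref{eq:shape} and \eqref{eq:tail} give
\[
\bbP\big(\varphi_i>(1+\delta)\lambda_it\mid A\big)\le\frac{1+7m\ve}{1-2m\ve}\,e^{-t}\le e^{10m\ve-t},\qquad t\ge0.
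\]
By the quantile transform, under $\bbP(\cdot\mid A)$ there are standard exponential variables $E_i$ with $\varphi_i\le(1+\delta)\lambda_i(E_i+10m\ve)$. Choose $E_i$ arbitrarily for inactive $i$. Then, on $A$,
\[
L\le b+(1+\delta)(S+10m\ve\Lambda)+m\delta\Lambda .
\]
Let $u\in[\ve,1]$ and $t>b+q_E(u)+12m\ve\Lambda$. By \eqref{eq:qbound}, $\delta q_E(u)\le\ve\Lambda$, so the last display gives $\bbP(L>t\mid A)<u\le1$. By the choice of $A$, almost every good point with $L>t$ then lies in $A$. Hence
\[
\pi(L>t)\le2m\ve^2p+(1-2m\ve)pu\le pu ,
\]
that is, $Q_\pi(u)\le t$.

(ii) Draw $x$ from $\Theta$, independently of $E$. For active $i$, put
\[
e_i=s_i-s_i^0(z_i),\qquad x_i^0=(s_i^0(z_i),z_i),\qquad x_i'=(s_i^0(z_i)+E_i,z_i).
\]
For inactive $i$, put $e_i=0$ and $x_i^0=x_i'=x_i$. Let $\Theta'$ be the law of $x'$. For active $i$, the measure $p'\Theta_i\le\mu_i$ is carried by $\{s\ge s_i^0(z)\}$, so its $z$-marginal is at most $e^{-s_i^0}\nu_i$. It follows that $p'\Theta_i'\le\mu_i$. By \eqref{eq:extend}, some $\pi\in\Pi$ dominates $p'\Theta'$.

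For $u\in[\ve,1]$, consider the event
\[
A_u=\{\max_ie_i\le\log(1/\ve)\}\cap\{S\ge q_E(u)\}\cap\{x'\in G\}.
\]
The first set has probability at least $1-2m\ve$ by \eqref{eq:tail}, and is independent of the second. The third fails with probability at most $m\delta$. Thus $\bbP(A_u)\ge(1-3m\ve)u$, and so $p'\,\bbP(A_u)>pu$.

On $A_u$, the equality in Lemma~\ref{lem:dual}, together with A.3 and \eqref{eq:shape}, gives
\[
L_\ell(x^0)\ge b+\sum_i\big(\varphi_i(x_i)-(1+\delta)\lambda_ie_i\big)\ge b-2\delta\Lambda\log(1/\ve)\ge b-2\ve\Lambda>\ell .
\]
The lower slope bound in A.3 therefore applies all the way from $x^0$ to $x'$, and
\[
L(x')\ge b-2\ve\Lambda+(1-\delta)q_E(u)\ge b+q_E(u)-3\ve\Lambda .
\]
So $\pi(L\ge b+q_E(u)-3\ve\Lambda)>pu$, which proves (ii).
\end{proof}

\section{Universality of the MSP}\label{sec:univ}

\subsection{Gaussian Factors}

Let $\mu_i$ be a centred Gaussian measure on a separable Banach space $(\cX_i,\|\cdot\|)$, with Cameron--Martin space $(H_i,|\cdot|)$. For standard normal vectors, $H_i=\cX_i$ is Euclidean space. We use \citet{Bogachev} for standard facts about Gaussian measures. The unit ball $K_i$ of $H_i$ is compact in $\cX_i$. Put $K=\prod_iK_i$, and give $\cX$ the maximum norm. Fix $c>0$, let $\beta\to\infty$, and set
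\[
p=1-\alpha=c\,\Phi(-\beta),\qquad L(x)=F_\beta(x/\beta).
\]
The main case is $c=1$ and $F_\beta=F$. Let $F^*=\max_KF$, and let $M$ be the set of maximizers, the \emph{design points}.
\begin{enumerate}\itshape
\item[\textbf{B.1}] $F$ and $F_\beta$ are continuous, $|F_\beta(x)|\le C(1+\|x\|)^k$ for some $C,k$, and $F_\beta\to F$ uniformly on a neighbourhood of $K$. On a neighbourhood of $M$, these functions are continuously Fr\'echet differentiable and $DF_\beta\to DF$ uniformly.
\item[\textbf{B.2}] The numbers $\lambda_i:=\sup_{h\in K_i}D_iF(y)h$ do not depend on $y\in M$, and $\Lambda>0$.
\end{enumerate}
If $y\in M$, then $y_i$ maximizes the linear functional $D_iF(y)$ on $K_i$. When $\lambda_i>0$, this means that
\begin{equation}\label{eq:kkt}
|y_i|=1,\qquad D_iF(y)h=\lambda_i\langle y_i,h\rangle\quad\text{for }h\in H_i .
\end{equation}

\begin{remark}
A fixed polynomial loss $P$ of degree $k$ satisfies B.1 with $F_\beta(x)=\beta^{-k}P(\beta x)$. Kinks away from the design points are allowed. The first part of B.2 is automatic when $M$ is a single point. In finite dimensions this holds after almost every linear perturbation of $F$, because the convex function $a\mapsto\max_K(F+\langle a,\cdot\rangle)$ is differentiable almost everywhere.
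\end{remark}

Choose an orthonormal basis of $H_i$ whose coefficient functionals are continuous on $\cX_i$. Let $P_N$ be the projection on its first $N$ elements, so that $\bbE\|X_i-P_NX_i\|^2\to0$. We write $o_\tau(1)$ for a quantity whose absolute value has an upper limit, as $\beta\to\infty$, that tends to zero with $\tau$.

\begin{lemma}\label{lem:local}
Assume B.1. For each $\tau\in(0,1/2)$ there is $N$ such that the closed convex sets
\[
G_i=\{x_i:|P_Nx_i|\le(1+\tau)\beta,\ \|x_i-P_Nx_i\|\le\tau\beta\}
\]
satisfy $\mu_i(G_i^c)\le pe^{-\tau\beta^2/2}$ for large $\beta$. Uniformly over $x\in G$ with $L(x)>F^*-\tau$, the distance from $x/\beta$ to $M$ is $o_\tau(1)$.
\end{lemma}

\begin{proof}
Take $N$ with $\bbE\|X_i-P_NX_i\|^2\le\tau^2/8$. By Gaussian concentration, the second constraint fails with probability at most $e^{-\beta^2}$. The first fails with probability $\exp(-(1+\tau)^2\beta^2/2+o(\beta^2))$. This proves the first claim. Every point of $G/\beta$ is within $C\tau$ of $K$, with $C$ independent of $N$. The second claim follows from compactness of $K$ and continuity of $F$.
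\end{proof}

\begin{theorem}[Universality]\label{thm:univ}
Under B.1 and B.2, there are numbers $b_\beta$ such that, for every $\ve\in(0,1)$ and all large $\beta$:
\begin{enumerate}
\item[(i)] for every $\pi\in\Pi$ there is $E\in\cE$ with $\beta^2(Q_\pi-b_\beta)\le q_E+\ve$ on $[\ve,1]$;
\item[(ii)] for every $E\in\cE$ there is $\pi\in\Pi$ with $\beta^2(Q_\pi-b_\beta)\ge q_E-\ve$ on $[\ve,1]$.
\end{enumerate}
Moreover, for every weight $w$,
\begin{equation}\label{eq:univ}
V_w=b_\beta+\frac{J_w(\lambda)+o(1)}{\beta^2}.
\end{equation}
There are couplings $\pi_\beta$, not depending on $w$, that attain $V_w$ up to $o(\beta^{-2})$ for every spectral weight.
\end{theorem}

\begin{proof}
Fix $\ve\le1/(10m)$. We check A.1--A.4 for the sets of Lemma~\ref{lem:local}, the level $\ell=F^*-\tau$ and the slopes $\lambda_i/\beta^2$, taking first $\tau$ small and then $\beta$ large. Assumption A.1 follows from that lemma and B.1.

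\emph{Assumption A.2.} Choose $h\in K$ with all $|h_i|<1$, and $r>0$, such that $F_\beta>F^*-\tau/2$ within distance $r$ of $h$ for large $\beta$. By the Cameron--Martin formula,
\[
\mu_i(\|x_i-\beta h_i\|\le\beta r)\ge e^{-\beta^2|h_i|^2/2}\mu_i(\|x_i\|\le\beta r)\ge3p .
\]
Condition each $\mu_i$ on this ball. The product belongs to $\Pi_{3p}$, and \eqref{eq:extend} gives the required coupling.

\emph{Assumption A.3.} Let $\lambda_i>0$. The radius $R_i=|P_Nx_i|$ has a chi distribution, and is independent of $z_i=(P_Nx_i/R_i,\ x_i-P_Nx_i)$. Let $s_i$ be minus the logarithm of its survival function at $R_i$. Up to a null set, $(s_i,z_i)$ are coordinates of the form required in A.3. Also $ds_i/dR_i\sim R_i$ as $R_i\to\infty$.

Let $x\in G$ with $L(x)>\ell$. Then $x/\beta$ is within $o_\tau(1)$ of some $y\in M$, and $\|P_Nx_i/\beta-y_i\|=o_\tau(1)$. By \eqref{eq:kkt},
\[
\lambda_i+o_\tau(1)=D_iF_\beta(x/\beta)\big[P_Nx_i/\beta\big]\le(\lambda_i+o_\tau(1))R_i/\beta .
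\]
Since $R_i\le(1+\tau)\beta$, we get $R_i/\beta=1+o_\tau(1)$. Hence $s_i>0$, and
\[
\frac{\partial L}{\partial s_i}=\frac{D_iF_\beta(x/\beta)[P_Nx_i/\beta]}{R_i}\cdot\frac{dR_i}{ds_i}=\frac{\lambda_i+o_\tau(1)}{\beta^2}.
\]

\emph{Assumption A.4.} For every $i$, convexity of $G_i$ and Lemma~\ref{lem:local} give $d_i(x_i,x_i+h)\le a_i|h|/\beta$ for $h\in H_i$, with $a_i=\lambda_i+o_\tau(1)$. Let $f\ge0$ be Borel and $1$-Lipschitz for $d_i$ on $G_i$, with $\mu_i(f>0)\le2p$. Its zero set in $G_i$ has measure at least $1-3p=\Phi(\beta')$, where $\beta'\ge\beta/2$. Enlarge this set by $(2t/\beta)K_i$. The Gaussian isoperimetric inequality gives
\begin{equation}\label{eq:iso}
\mu_i\big(f>2a_it/\beta^2\big)\le\Phi(-\beta'-2t/\beta)\le3pe^{-t},\qquad t\ge0 .
\end{equation}
So $\int_{G_i} f\,d\mu_i\le6a_ip/\beta^2$, which yields A.4 when $\lambda_i=0$.

\emph{Conclusion.} Define $b_\beta=\MVaR_\alpha-\kappa(\lambda)/\beta^2$. Theorem~\ref{thm:comp} at $u=1$ gives $\beta^2|b-b_\beta|\le12m\ve\Lambda$. Since $\ve$ is arbitrary, (i) and (ii) follow.

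To integrate them we need a bound for small $u$. Fix one value of $\ve$, with its $\tau$ and its dual solution. On $G$ we have $L\le b+\sum_i\varphi_i$, and \eqref{eq:iso} applies to each $\varphi_i$. For $u\ge2me^{-\tau\beta^2/2}$, a union bound therefore gives $\beta^2(Q_\pi(u)-b_\beta)\le C(1+\log(1/u))$. For smaller $u$ we have $\beta^2\le C(1+\log(1/u))$. In that range the growth bound and the Gaussian tails of $\|X_i\|$ give $Q_\pi(u)\le C(1+\log(1/u))^{k/2}$. Since $b_\beta$ is bounded, we obtain
\[
\beta^2(Q_\pi(u)-b_\beta)\le C\big(1+\log(1/u)\big)^{1+k/2}\quad\text{for all }\pi\in\Pi,\ u\in(0,1].
\]
With (i), this gives the upper bound in \eqref{eq:univ}. The lower bound follows from (ii), \eqref{eq:qbound} and $Q_\pi(u)\ge Q_\pi(1)$. For the last assertion, use (ii) with $E_1=\dots=E_m$, and let $\ve$ tend to zero sufficiently slowly.
\end{proof}

\subsection{Heavy-Tailed Factors}

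Quantiles commute with increasing transformations, so Theorem~\ref{thm:comp} can also be applied to the logarithm of a loss.

\begin{corollary}\label{cor:heavy}
Let $X_i=R_iZ_i$, where $Z_i$ lies on the unit sphere of a finite-dimensional normed space and is independent of $R_i>0$. Suppose that $R_i$ has a continuous positive density $f_i$ on $(0,\infty)$, with $rf_i(r)/\bbP(R_i>r)\to a_i\in(0,\infty)$. Let $L$ be continuous, positively homogeneous of degree $k_i>0$ in each $x_i$, and positive somewhere on the product of the supports of the $Z_i$. Put $\lambda_i=k_i/a_i$. Then, for each fixed $\ve\le1/(10m)$, Theorem~\ref{thm:comp} applies to $\log\max(L,1)$ when $p$ is small. If $\Lambda<1$, then
\[
\lim_{\alpha\to1}\frac{\MES_\alpha}{\MVaR_\alpha}=\frac{e^{-\kappa(\lambda)}}{1-\Lambda}.
\]
\end{corollary}

\begin{proof}
Write $R_i=r_i(s_i)$ with $s_i$ standard exponential. Then $(\log r_i)'(s)\to1/a_i$. Let $t=\log(1/p)$, $N_p=\prod_ir_i(t)^{k_i}$ and $G_i=\{s_i\le t+\log(1/\delta)\}$, so that A.1 holds.

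Choose sets $O_i$ with $\bbP(Z_i\in O_i)>0$, on whose product $L$ has a positive lower bound. For a suitable $C$, each event $\{Z_i\in O_i,\ s_i\ge t-C\}$ has probability at least $3p$. Hence some coupling has $\pi(L\ge c_1N_p)\ge3p$, with $c_1>0$ fixed. This is A.2 with $\ell=\log(c_1N_p)-4\Lambda$. On $G$ we have $R_j\le Cr_j(t)$ for all $j$. So $L>e^\ell$ forces $R_i\ge r_i(t)/C\to\infty$ for every $i$, and A.3 follows.

Finally, fix $\Lambda'\in(\Lambda,1)$. Outside an event of probability $pu$, all $s_i$ are at most $t+\log(m/u)$. Therefore $Q_\pi(u)\le CN_pu^{-\Lambda'}$, while $\MVaR_\alpha\ge c_1N_p$. We may thus exponentiate and integrate the bounds of Theorem~\ref{thm:comp}. The ratio tends to $e^{-\kappa(\lambda)}\sup_E\bbE\exp(\sum_i\lambda_iE_i)$, and this supremum equals $1/(1-\Lambda)$ by H\"older's inequality.
\end{proof}

For a nonzero bilinear loss of two centred, nondegenerate Student vectors with $a>2$ degrees of freedom, the limit is $2^{-2/a}a/(a-2)$. It does not depend on the dimensions, the dispersion matrices or the bilinear form.

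\section{The Special Case of Nondegenerate Design Points}\label{sec:loc}

\subsection{Definition of the Curvature Constant}

We return to Gaussian factors and compute $b_\beta$ under one further assumption.
\begin{enumerate}\itshape
\item[\textbf{B.3}] $F_\beta=F$, all $\lambda_i$ are positive, and $M$ is finite. Distinct design points differ in every coordinate $y_i$. The function $F$ is $C^2$ near $M$, and for some $c_0\in(0,\min_i\lambda_i)$,
\[
D^2F(y)(h,h)\le\sum_i(\lambda_i-c_0)|h_i|^2\quad\text{whenever }y\in M,\ h_i\in H_i,\ h_i\perp y_i .
\]
\end{enumerate}
The inequality is the usual second-order sufficient condition for a constrained maximum.

Fix $y\in M$, and put $B=D^2F(y)$ and $\xi_i=D_iF(y)/\lambda_i$. By \eqref{eq:kkt}, $\xi_i(X_i)$ is standard normal and independent of $X_i-\xi_i(X_i)y_i$. Let $\gamma_i$ be the law of the latter vector. Its Cameron--Martin space is $T_i=\{h\in H_i:h\perp y_i\}$.

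\begin{definition}
The \emph{curvature constant} at $y$ is
\begin{equation}\label{eq:D}
\cD(y):=\sup_\eta\Big\{\frac12\int B(v,v)\,d\eta(v)-\sum_i\lambda_i\KL(\eta_i\|\gamma_i)\Big\},
\end{equation}
where $\eta$ ranges over the probability measures on $\cX$ for which these entropies are finite. We put $\cD^*:=\Lambda\log\sum_{y\in M}e^{\cD(y)/\Lambda}$.
\end{definition}

\begin{lemma}\label{lem:finite}
Assume B.1--B.3. Then $\int\|v_i\|^2d\eta\le C(1+\KL(\eta_i\|\gamma_i))$. With $B$ and the $\gamma_i$ held fixed, the supremum in \eqref{eq:D} is a finite continuous function of the coefficients in a neighbourhood of $\lambda$.
\end{lemma}

\begin{proof}
By Talagrand's inequality on Wiener space \citep{FU}, a vector $v$ with law $\eta$ can be written as $v_i=g_i+h_i$, where $g_i$ has law $\gamma_i$, $h_i\in T_i$ and $\bbE|h_i|^2\le2\KL(\eta_i\|\gamma_i)$. This gives the moment bound. By B.3 and Young's inequality,
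\[
B(v,v)\le\sum_i(\lambda_i-c_0/2)|h_i|^2+C\|g\|^2 .
\]
So the supremum is finite when each coefficient exceeds $\lambda_i-c_0/2$. It is convex in the coefficients, and hence continuous there.
\end{proof}

\begin{lemma}\label{lem:entropy}
Suppose that the law of $(s,v)$ is at most $e^{-s}ds\otimes\gamma_i$ on $\bbR\times\cX_i$, and that $s$ is integrable. If $\eta_i$ is the law of $v$, then $\bbE s_+\le1$ and $\bbE s+\KL(\eta_i\|\gamma_i)\le1$.
\end{lemma}

\begin{proof}
Let $f$ be bounded and Borel, with $\int e^fd\gamma_i=1$. Then $s+f(v)$ has density at most $e^{-t}$, so $\bbE(s+f(v))_+\le1$. The choice $f=0$ gives the first claim. The supremum of $\bbE f(v)$ over all such $f$ is $\KL(\eta_i\|\gamma_i)$, which gives the second.
\end{proof}

\subsection{The Second-Order Expansion}

\begin{theorem}\label{thm:loc}
Under B.1--B.3, for every weight $w$,
\[
V_w=F^*+\frac{\cD^*-\Lambda\log c+J_w(\lambda)+o(1)}{\beta^2}.
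\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:univ}, it suffices to treat ES, for which $J_w=\Lambda$ and \eqref{eq:mes} applies. For $y\in M$, introduce local coordinates $(s_i,v_i)$, now with $s_i\in\bbR$, by
\begin{equation}\label{eq:coord}
x_i=(\beta+s_i/\beta)\,y_i+v_i,\qquad \xi_i(v_i)=0 .
\end{equation}
In these coordinates,
\begin{equation}\label{eq:dens}
\mu_i/p=c_\beta^{-1}e^{-s-s^2/(2\beta^2)}\,ds\otimes\gamma_i,\qquad c_\beta:=\beta p/\phi(\beta)\to c .
\end{equation}
Put $L_0(s,v)=\sum_i\lambda_is_i+\frac12B(v,v)$, and fix a small $\omega>0$. If $\|x/\beta-y\|\le r$, then $(s_i/\beta)^2\le Cr|s_i|$. For small enough $r$, Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\big|\beta^2(L(x)-F^*)-L_0(s,v)\big|\le\omega\sum_i\big(|s_i|+\|v_i\|^2\big)\quad\text{when }\|x/\beta-y\|\le r .
\end{equation}
In particular, $\beta^2(L-F^*)\to L_0$ uniformly on bounded sets of $(s,v)$.

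\emph{Upper bound.} Take $r$ so small that these neighbourhoods are disjoint. By Lemma~\ref{lem:local}, we can choose $\tau$ so that $L\le F^*-\tau$ on the part of $G$ outside them. Let $\Theta\in\Pi_p$. Denote by $\rho_y$ the $\Theta$-mass of the neighbourhood of $y$, and by $\rho_0$ the mass of the rest of $G$. We have $\Theta(G^c)\le me^{-\tau\beta^2/2}$. Gaussian tails and B.1 give $\int L^2d\Theta\le C$. Thus $G^c$ contributes $o(1)$ to $\beta^2\int|L-F^*|\,d\Theta$, uniformly in $\Theta$.

If $\rho_y>0$, condition $\Theta$ on the neighbourhood of $y$, and let $\eta$ be the law of $v$. By \eqref{eq:dens}, Lemma~\ref{lem:entropy} applies to $\tilde s_i=s_i+\log(c_\beta\rho_y)$. In particular $\bbE|\tilde s_i|\le2-\bbE\tilde s_i$, so
\[
\lambda_i\bbE\tilde s_i+\omega\bbE|\tilde s_i|\le(\lambda_i-\omega)\big(1-\KL(\eta_i\|\gamma_i)\big)+2\omega .
\]
Let $\cD_\omega(y)$ be the value of \eqref{eq:D} with coefficients $\lambda_i-C\omega$. By \eqref{eq:taylor} and the moment bound in Lemma~\ref{lem:finite}, the conditional mean of $\beta^2(L-F^*)$ is at most
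\[
\Lambda+\cD_\omega(y)-\Lambda\log(c_\beta\rho_y)+C\omega\big(1+|\log\rho_y|\big).
\]
By the same lemma, $\cD_\omega(y)\to\cD(y)$ as $\omega\to0$. With $\rho=\sum_y\rho_y$, Jensen's inequality gives
\[
\sum_y\rho_y\big(\cD(y)-\Lambda\log\rho_y\big)\le\rho\,\cD^*-\Lambda\rho\log\rho\le\cD^*+C(1-\rho).
\]
Now $\rho_y|\log\rho_y|\le1$ and $1-\rho\le\rho_0+o(1)$. Summing the contributions, we obtain
\[
\beta^2\!\int(L-F^*)\,d\Theta\le\Lambda+\cD^*-\Lambda\log c+(C-\tau\beta^2)\rho_0+\omega'+o(1),
\]
where $\omega'\to0$ as $\omega\to0$. The term in $\rho_0$ is nonpositive for large $\beta$.

\emph{Lower bound.} Let $\rho_y=\exp((\cD(y)-\cD^*)/\Lambda)$; these numbers sum to one. For each $y$, take $\eta$ within $\omega$ of the supremum in \eqref{eq:D}. Let $v$ have law $\eta$, let $E_0$ be an independent standard exponential variable, and set
\[
s_i=E_0-\log\frac{d\eta_i}{d\gamma_i}(v_i)-\log(c\rho_y)-2\omega .
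\]
Then $\rho_y$ times the law of $(s_i,v_i)$ is at most $c^{-1}e^{-2\omega}e^{-s}ds\otimes\gamma_i$. Also $L_0(s,v)$ is integrable, and
\[
\bbE L_0(s,v)\ge\Lambda+\cD^*-\Lambda\log c-(2\Lambda+1)\omega .
\]
Condition $(s,v)$ on a bounded set of probability at least $e^{-\omega}$, so large that this mean changes by at most $\omega$. Let $\Theta^y$ be the image of the conditioned law under \eqref{eq:coord}. By \eqref{eq:dens}, $p\rho_y\Theta^y_i\le\mu_i$ for large $\beta$.

The measure $\Theta^y_i$ lives within a bounded distance of $\beta y_i$. By B.3, these measures are eventually mutually singular for distinct $y$. Hence $\sum_y\rho_y\Theta^y\in\Pi_p$. Insert this measure in \eqref{eq:mes}, let $\beta\to\infty$, and then let $\omega\to0$.
\end{proof}

\begin{corollary}[Worst-Case Breitung Formula]\label{cor:breitung}
Under B.1--B.3, the equivalence \eqref{eq:breitung} holds, with the supremum over $\Pi$ and the sum over $M$.
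\end{corollary}

\begin{proof}
Let $c^*=\exp((\cD^*+\kappa(\lambda))/\Lambda)$, and apply Theorem~\ref{thm:loc} to VaR. If $c>c^*$, then eventually $\MVaR_\alpha<F^*$, so $\pi(L\ge F^*)\le c\,\Phi(-\beta)$ for all $\pi$. If $c<c^*$, then eventually $\MVaR_\alpha>F^*$, so $\pi(L\ge F^*)>c\,\Phi(-\beta)$ for some $\pi$.
\end{proof}

\subsection{Evaluation of the Curvature Constant}

Regard $B$ as an operator on $\bigoplus_iT_i$, with blocks $B_{ij}$. A continuous bilinear form on an abstract Wiener space restricts to a trace-class operator on the Cameron--Martin space \citep[Chapter~I]{Kuo}. The determinants below may therefore be read as Fredholm determinants.

\begin{proposition}\label{prop:D}
Assume B.1--B.3. If the $T_i$ are finite-dimensional, then
\begin{equation}\label{eq:sdp}
\cD(y)=\frac12\sup_{\Sigma\succeq0}\Big\{\tr(B\Sigma)-\sum_i\lambda_i\big(\tr(\Sigma_{ii}-I)-\log\det\Sigma_{ii}\big)\Big\}.
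\end{equation}
In general, $\cD(y)$ is the limit of these values over the ranges of the projections $P_N$ associated with the $\gamma_i$.

Suppose that $m=2$, in any dimension. Let $r_j\in[0,1)$ be the singular values of
\[
(\lambda_1I-B_{11})^{-1/2}B_{12}(\lambda_2I-B_{22})^{-1/2},
\]
and let $\zeta_j\ge0$ solve $\zeta_j^2=r_j^2(\lambda_1+\zeta_j)(\lambda_2+\zeta_j)$. Then
\begin{equation}\label{eq:closed}
\cD(y)=\sum_{i=1}^2\frac{\lambda_i}{2}\Big[-\log\det\Big(I-\frac{B_{ii}}{\lambda_i}\Big)+\sum_j\log\Big(1+\frac{\zeta_j}{\lambda_i}\Big)\Big].
\end{equation}
\end{proposition}

\begin{proof}
Among laws $\eta$ with second moment matrix $\Sigma$, the centred Gaussian minimizes every $\KL(\eta_i\|\gamma_i)$. This proves \eqref{eq:sdp}.

In general, let $\cD_N$ be the value for the $N$th projection. Projection does not increase entropy. The decomposition in Lemma~\ref{lem:finite} gives $\int\|v-P_Nv\|^2d\eta\to0$ for every admissible $\eta$. So $\cD(y)\le\liminf\cD_N$. Conversely, to any finite-dimensional competitor add independent remainders $g_i-P_Ng_i$, where $g_i$ has law $\gamma_i$. The entropies are unchanged, and the quadratic term changes by at most $C\bbE\|g-P_Ng\|^2$. So $\cD(y)\ge\limsup\cD_N$.

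Let $m=2$, first in finite dimensions. By B.3, the operators $\lambda_iI-B_{ii}$ are positive definite and $\max_jr_j<1$. Conjugate $\Sigma$ by their square roots, and pass to singular bases. Hadamard's inequality and the Cauchy--Schwarz inequality then reduce \eqref{eq:sdp} to the constant $-\frac12\sum_i\lambda_i\log\det(\lambda_iI-B_{ii})$ plus a sum of scalar problems
\[
\max_{a_1,a_2>0}\Big\{r_j\sqrt{a_1a_2}+\frac12\sum_{i=1}^2\big(\lambda_i+\lambda_i\log a_i-a_i\big)\Big\}.
\]
Both inequalities are equalities for independent pairs of perfectly correlated coordinates. Each scalar problem is concave. Its stationary point is $a_i=\lambda_i+\zeta_j$, with value $\frac12\sum_i\lambda_i\log(\lambda_i+\zeta_j)$. An unpaired coordinate of $T_i$ contributes $\frac12\lambda_i\log\lambda_i$. Summing gives \eqref{eq:closed}.

In infinite dimensions, the compressions of $B$ converge in trace norm. Hence the determinants converge, and the singular values converge in $\ell^1$. Since $\zeta_j$ is a Lipschitz function of $r_j$ away from $1$, formula \eqref{eq:closed} passes to the limit.
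\end{proof}

The determinants in \eqref{eq:closed} are Breitung's corrections for the separate factors. The sum over $j$ is the additional cost of the cross-gamma $B_{12}$ under the worst dependence.

\section{Importance Sampling and Examples}\label{sec:sim}

Plain simulation needs of the order of $1/(1-\alpha)$ scenarios to reach the tail. The coordinates \eqref{eq:coord} suggest a better scheme, which uses only the design point and the first derivatives there.

Let $c=1$ and $M=\{y\}$, and fix $R>0$. For each factor, draw $n$ independent pairs $(s,v)$, with $s$ uniform on $[-R,R]$ and $v$ independent with law $\gamma_i$. Discard the pairs with $\|v\|>R$. Give each remaining scenario $(\beta+s/\beta)y_i+v$ the likelihood weight $2R\phi(\beta+s/\beta)/(n\beta)$, and call the resulting measure $\hat\mu_i$. The same draws are used for all $\beta$. Let $\hat V$ be the value of the linear program \eqref{eq:mes} with $\hat\mu_i$ in place of $\mu_i$.

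\begin{theorem}\label{thm:is}
Assume B.1--B.3, with a single design point and $c=1$. Then, almost surely, as $R\to\infty$ through the integers,
\[
\limsup_{\min(n,\beta)\to\infty}\ \beta^2\,|\hat V-\MES_\alpha|\ \longrightarrow\ 0 .
\]
\end{theorem}

\begin{proof}
Let $W=\{|s|\le R,\ \|v\|\le R\}$. For finite measures $\nu_i$ on $W$ of mass greater than one, let $T(\nu)$ be the maximum of $\int L_0\,d\Theta$ over probability measures with $\Theta_i\le\nu_i$.

The function $T$ is weakly continuous. Indeed, if $\nu_i'\to\nu_i$, the normalized measures can be coupled with mean distance $o(1)$. Moving a feasible $\Theta$ along these couplings gives marginals at most $(1+o(1))\nu_i'$. Mixing, with weight $o(1)$, with the product of the normalized $\nu_i'$ restores feasibility. The objective changes by $o(1)$, since $L_0$ is bounded and Lipschitz on $W^m$. The same argument applies with $\nu$ and $\nu'$ exchanged.

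Let $\nu_i^R$ be the restriction of $e^{-s}ds\otimes\gamma_i$ to $W$. Its mass exceeds one for large $R$. By \eqref{eq:dens} and the law of large numbers, $\hat\mu_i/p$, written in local coordinates, converges weakly to $\nu_i^R$ almost surely. By \eqref{eq:taylor}, $\beta^2(\hat V-F^*)\to T(\nu^R)$. Lemma~\ref{lem:entropy} gives $T(\nu^R)\le\Lambda+\cD(y)$. The construction in the lower bound of Theorem~\ref{thm:loc} gives $T(\nu^R)\to\Lambda+\cD(y)$ as $R\to\infty$. That theorem now yields the claim.
\end{proof}

In the examples the model is fixed, and $\beta=\Phi^{-1}(\alpha)$.

\begin{example}[Path-Valued Factors]
Let $X$ and $Y$ be standard Brownian motions, and let $L=\int_0^1X_tY_t\,dt$. This is a stylized interaction between a credit spread and an exposure. Its singular values on the Cameron--Martin spaces are $4/(\pi^2(2j-1)^2)$, $j\ge1$. There are two opposite design points, with $\lambda_1=\lambda_2=4/\pi^2$ and $r_j=(2j-1)^{-2}$ for $j\ge2$. Since $1+\zeta_j/\lambda_i=1/(1-r_j)$, Wallis' product gives $e^{\cD(y)/\Lambda}=2/\sqrt\pi$. Therefore
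\[
\MES_\alpha=\frac4{\pi^2}\Big(\beta^2+2+\log\frac{16}{\pi}\Big)+o(1),\qquad
\MVaR_\alpha=\frac4{\pi^2}\Big(\beta^2+\log\frac{64}{\pi}\Big)+o(1).
\]
The largest probability of $\{L\ge t\}$, over all couplings of the two paths, is asymptotic to $8\pi^{-1/2}\,\Phi(-\pi\sqrt t/2)$.
\end{example}

\begin{example}[Unequal Sensitivities]
Let $X$ and $Y$ be standard normal in $\bbR^2$, and let $L=X_1^3Y_1+X_1^2X_2Y_2$. The design points are $\pm((1,0),(1,0))$, with $\lambda=(3,1)$, $B_{11}=B_{22}=0$ and $B_{12}=1$. Thus $r_1^2=1/3$, $\zeta_1=1+\sqrt{10}/2$ and $\cD(y)\approx1.569$. Both worst-case measures have the form $\beta^4+A\beta^2+o(\beta^2)$, with $A\approx8.34$ for the MES and $A\approx6.59$ for the MVaR. By the case $m=1$ of Theorem~\ref{thm:loc}, ES under the natural stress $X=Y$ has $A=4+6\log2\approx8.16$. That coupling captures the leading term of the worst case but misses the second.
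\end{example}

\section{Conclusions and Future Directions}\label{sec:concl}

When a loss has nearly constant sensitivities to the severities of its factors in the tail, its worst-case tail risk is that of a shifted sum of exponential variables. We verified this for smooth losses of Gaussian factors whose sensitivities agree at all design points, and, on a logarithmic scale, for separately homogeneous losses of heavy-tailed radial factors. For Gaussian factors with nondegenerate design points, we computed the shift. Several questions remain open.

\begin{itemize}
\item We have not treated design points with different sensitivities. Nor have we computed the shift when the design points form a manifold or share a coordinate.
\item Theorem~\ref{thm:comp} has explicit errors, but Theorems~\ref{thm:univ}--\ref{thm:is} are limit statements. Rates would show how accurate the formulas are at regulatory confidence levels.
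\item For path-valued factors we allow all couplings. Requiring them to respect the flow of information leads to a different problem, whose asymptotics we do not know.
\end{itemize}

\end{document}
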